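# The Price of Gradient Adaptation in Meta Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-Stackelberg defender for federated learning does not know the attacker's type and adapts to it by following policy gradients. The attacker responds after the adaptation rule has been fixed, and so it shapes those gradients. This work asks how many gradients the defender needs in order to do as well as if it had been told the type. For strictly competitive games with $K$ types and horizon $H$, we prove that the worst-case answer at accuracy $\varepsilon$ is
$$\Theta\Big(K\min\big\{H,\sqrt{H\log(H/\varepsilon)}\big\}\Big).$$
The lower bound holds for exact gradients, every finite-dimensional differentiable architecture, and every deterministic update rule. With $o(K\sqrt{H\log H})$ gradients, adaptation can be asymptotically worthless, because a Markov attacker makes every gradient exactly zero. Plain gradient ascent can be frozen for any number of steps. In contrast, one gradient suffices if the attacks are non-adaptive, or if the defender randomizes over its defenses once per episode.

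## I. Introduction

A federated learning (FL) server must defend against attacks whose objectives and methods it does not know. Li et al. [1] model this situation as a Bayesian Stackelberg Markov game (BSMG) and introduce the meta-Stackelberg equilibrium (meta-SE). The defender commits to a meta policy together with a gradient adaptation rule. Each attacker type then chooses one policy, which it uses both while the gradients are collected and after the adapted defense is deployed. The purpose is to improve on the Bayesian Stackelberg equilibrium (BSE) [3], in which one defense faces all types. The existing theory [1], [2] bounds the cost of computing a first-order meta-SE. It does not determine how much the adaptation is worth, or how long it must run.

This work answers these questions in the worst case, starting from two observations. First, a gradient says nothing about the level of the reward. To compare two specialized defenses, the defender must in effect integrate gradients along a path between them. Second, the attacker knows where the gradients will be evaluated. It can therefore try to flatten the reward at exactly those points.

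The difficulty lies in the limits on the attacker. Its policy is Markov, the defender observes the whole state, rewards are bounded, and the right defense blocks it completely. We determine, up to a constant factor, how many gradients it can cancel under these limits. **Our contributions** are as follows.

- We determine the number of gradients needed to attain the complete-information value, jointly in the number of types, the horizon, and the accuracy (Theorem 1).
- We give a game in which $o(K\sqrt{H\log H})$ gradients gain only $o(1)$ over the BSE, although knowing the type gains $1-1/K$ (Theorem 2).
- We show that, in this game, gradient ascent of any length gains only $2^{-\Omega(H)}$. We also bound the sampled one-step meta-SE of [1] (Theorem 3), and show that a clock does not remove the obstruction (Theorem 4).
- We identify two settings in which one gradient suffices. One of them is a simple change to the defense (Propositions 1 and 2).

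Section V reviews related works. All proofs are in the Appendix.

## II. Meta Stackelberg Adaptation Framework

### A. Bayesian Stackelberg Markov Game

The game lasts $H$ rounds. The attacker's private type $\xi\in[K]=\{1,\dots,K\}$ has prior $Q$ and determines its action set and the rewards. In each round the players observe the state $s$ and act simultaneously. As in [1], the defense $\pi(\cdot|s)$ and the attack $\phi(\cdot|s)$ are Markov policies. The attacker may use any Markov policy available to its type. Let $J(\pi,\phi,\xi)$ be the defender's expected return, discounted or not.

**Assumption 1 (Strict competitiveness and scale).** The attacker's reward is a decreasing affine function of the defender's. The defender's return on every trajectory lies in $[-1,1]$.

The first condition is Assumption 1 of [1], and it means that the attacker minimizes $J$. The second is a normalization. The Bayesian Stackelberg value and the complete-information value are
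$$V_{\rm BSE}=\sup_\pi\mathbb E_{\xi\sim Q}\inf_\phi J(\pi,\phi,\xi),\qquad V_{\rm CI}=\mathbb E_{\xi\sim Q}\sup_\pi\inf_\phi J(\pi,\phi,\xi).$$

### B. Gradient Adaptation

An *architecture* is a family of defenses $\pi_\theta$, indexed by an open set $\Theta\subseteq\mathbb R^d$, whose action probabilities and expected returns are differentiable in $\theta$. The dimension $d$ is finite but otherwise unrestricted. We write $J(\theta,\phi,\xi)$ for $J(\pi_\theta,\phi,\xi)$.

**Definition 1 (Adaptation complexity).** A *$k$-step scheme* consists of an architecture, a meta parameter $\theta_1$, and arbitrary maps $U_1,\dots,U_k$ with values in $\Theta$. Against $(\phi,\xi)$ it computes
$$g_j=\nabla_\theta J(\theta_j,\phi,\xi),\qquad \theta_{j+1}=U_j(g_1,\dots,g_j),$$
and deploys $\theta_{k+1}$. The $k$-step meta-Stackelberg value is
$$V_k=\sup_{\text{schemes}}\ \mathbb E_{\xi\sim Q}\inf_\phi J(\theta_{k+1},\phi,\xi).$$
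Let $k^*(K,H,\varepsilon)$ be the least $k$ such that $V_k\ge V_{\rm CI}-\varepsilon$ in every game with $K$ types and horizon $H$ that satisfies Assumption 1.

The rule $\theta_2=\theta_1+\eta g_1$ is the large-batch form of the meta-SE in [1]. Definition 1 also covers multi-step ascent, momentum, restarts, and learned optimizers that read gradients.

### C. The Sleeper Game

All our lower bounds use one undiscounted zero-sum game with a uniform prior.

- The states are $0,1,2,\dots$ and an absorbing state with zero reward. Play starts at $0$.
- The defender chooses one of $K$ defenses, $a\in[K]$.
- The attacker submits a menu with one outcome for each $a$. An outcome is either a move to a state $s\ge1$, with reward $0$, or a *strike* of a chosen sign, which pays the defender $\pm1$ and leads to the absorbing state.
- The outcome listed for the defender's action is executed. Type $\xi$ may not list a strike for $a=\xi$.

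Thus defense $\xi$ blocks type $\xi$. An unblocked attacker can harm or help the model, and any attacker can write to a part of the state that does not affect rewards.

Always playing $\xi$ secures $0$ against type $\xi$, and an attacker that never strikes concedes only $0$. Striking negatively in the first round holds any fixed defense to an average of $-(1-1/K)$, which a constant defense secures. Hence
$$V_{\rm CI}=0,\qquad V_{\rm BSE}=-(1-1/K).$$

## III. The Complexity of Meta Stackelberg Adaptation

### A. Matching Bounds

Below, $H_0,c_0,C_0$ and all implied constants are absolute. The symbol $o(1)$ denotes a quantity that tends to zero as $H\to\infty$, uniformly in the other parameters. We set $\log(1/0)=\infty$.

**Theorem 1.** *For $K\ge2$, $H\ge H_0$ and $0\le\varepsilon\le1/5$,*
$$k^*(K,H,\varepsilon)=\Theta\Big(K\min\big\{H,\sqrt{H\log(H/\varepsilon)}\big\}\Big).$$
*More precisely, $(K-1)m$ gradients at predetermined parameters suffice, where*
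$$m=\Big\lceil\min\Big\{\tfrac H2,\sqrt{\tfrac H2\log(16H^3/\varepsilon)}\Big\}\Big\rceil .$$

The upper bound compares $K$ specialized defenses by Gaussian quadrature. It does not depend on the state or action spaces, so it applies to the continuous FL game of [1] under Assumption 1. The lower bound follows from a more detailed statement.

**Theorem 2.** *Let $K\ge2$, $H\ge H_0$ and $\delta\in(0,1)$. Let $M$ be an integer with $\sqrt H\le M\le H/200$, and let $k\le\delta KM/100$. In the sleeper game,*
$$V_k\le-(1-\delta)(1-1/K)\,\ell,\qquad \ell=\tfrac12e^{-C_0M^2/H}.$$
*If $M\le c_0\sqrt{H\log H}$, the same bound holds with $\ell=1-o(1)$.*

In particular, $V_k\le V_{\rm BSE}+o(1)$ when $k=o(K\sqrt{H\log H})$. By Theorem 1, a constant multiple of $K\sqrt{H\log H}$ gradients gives $V_k\ge V_{\rm CI}-1/H$. The whole benefit of adaptation appears at this one scale.

The attack has three parts. It stores the defender's past actions in the public state, in a code that the queried policies cannot detect to first order. It merges the queries so that a typical type faces only $O(k/K+1)$ distinguishable groups. It then combines hypothesis tests between these groups into a bounded payoff that is exactly flat at every query.

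### B. Gradient Ascent and Clocks

The scheme in Theorem 1 continues after it receives a zero gradient. Gradient ascent stops there, and one cancellation defeats it.

**Theorem 3.** *Let $H\ge5$ and $L=\lfloor(H-1)/2\rfloor$. In the sleeper game, for every architecture on $\mathbb R^d$ and every $\theta$, at least $K-1$ types have a policy with*
$$\nabla_\theta J(\theta,\phi,\xi)=0,\qquad J(\theta,\phi,\xi)=-1+2^{1-L}.$$
*Exact gradient ascent, with any step sizes and any number of steps, therefore has value at most $V_{\rm BSE}+2^{1-L}$.*

*Suppose also, as in Assumption 4 of [1], that $\|\nabla_\theta J\|\le G_0$ and that the batch estimate $\hat\nabla_\theta J$ has mean squared error at most $\sigma^2/N_b$. Then the meta-SE with adaptation $\theta+\eta\hat\nabla_\theta J$ has value at most*
$$V_{\rm BSE}+2^{1-L}+\eta G_0\sigma/\sqrt{N_b}.$$

The defenses in [1] depend only on the state. Allowing them to read the round number saves at most a factor of order $\sqrt{\log H}$ at constant accuracy.

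**Theorem 4.** *For every $\delta\in(0,1)$ there are $c_\delta,H_\delta>0$ with the following property. If $H\ge H_\delta$ and $k\le c_\delta K\sqrt H$, then $V_k\le V_{\rm BSE}+\delta$ in the sleeper game, even when architectures $\pi_\theta(\cdot|s,t)$ may depend on the round $t$.*

**Remark 1 (Scope).** These are worst-case bounds against an attacker that knows the scheme, as a Stackelberg follower does. They concern adaptation from gradients. A defender that observes expected returns can simply try its $K$ defenses. The results therefore make no claim about the experiments in [1], whose actor-critic implementation also uses rewards directly.

## IV. When One Gradient Suffices

The cost in Theorem 1 is caused by the attacker's response. Uncertainty about the type alone costs one gradient.

**Proposition 1.** *If each type is restricted to one policy, fixed before the scheme is chosen, then $V_1\ge V_{\rm CI}$.*

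The cost also depends on the defender randomizing afresh in every round. Fix defenses $\pi^1,\dots,\pi^K$. An *episodic mixture* draws an index $i$ from $\operatorname{softmax}(\theta)$ at the start of an episode and follows $\pi^i$ throughout. Its sampled policy gradient is the batch average of the return times $\nabla_\theta\log\operatorname{softmax}(\theta)_i$.

**Proposition 2.** *Start an episodic mixture at $\theta=0$ and take one sampled gradient step of size $\eta>0$, using $N_b$ episodes. Against every $(\phi,\xi)$, the expected adapted return is at least*
$$\max_iJ(\pi^i,\phi,\xi)-\frac{2K}{\sqrt{N_b}}-\frac{K\log K}{\eta}.$$

Take $\pi^\xi$ nearly optimal against type $\xi$. Then $\lceil\log_2K\rceil$ bits of private memory let the one-step rule of [1] approach $V_{\rm CI}$ at a cost independent of $H$.

## V. Related Works

### A. Meta-Learning against Adversaries

The meta-SE comes from [1] and its earlier version [2], which also allows general adaptation maps. Finn and Levine [4] prove that, in supervised learning, one gradient step on a sufficiently expressive network can approximate any learning procedure. Theorem 1 shows that expressiveness cannot replace additional steps for a Markov policy facing a strategic environment.

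Sampling attacks [5] corrupt the rewards seen during meta-training. Our attacker corrupts no feedback. The closest precedent for its use of the state is adversarial cheap talk [6], which shows experimentally that reward-irrelevant messages can disrupt a learner with function approximation. The idea that an informed player may profit by revealing nothing goes back to Aumann and Maschler [9].

### B. Lower Bounds for Gradient Methods

Agarwal et al. [7] exhibit Markov decision processes with exponentially small gradients at poor policies. Such examples do not obstruct arbitrary rules with exact gradients, which can rescale any nonzero signal. Recent oracle lower bounds for policy optimization [8] concern the sample cost of finding stationary points. We know of no earlier bound on $k^*$. Our argument follows the resisting-oracle principle [10], with the additional task of realizing the resisting function as a Markov attack in one fixed game.

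### C. Mathematical Tools

The upper bound uses the standard Chebyshev analysis of Gaussian quadrature [11]. A related $\sqrt{H\log(1/\varepsilon)}$ law is known for approximate degree [12]. The lattice paths in Lemma 3 are a signed version of the sequential duels of Kaminsky, Luks and Nelson [13]. Proposition 2 rests on the classical distinction between mixed and behavioral strategies [14]. We also use theorems of Tverberg [15], Talagrand [16] and Hoeffding [17], stated where they are needed.

## VI. Conclusion and Future Work

We have determined the worst-case number of gradients that a meta-Stackelberg defender needs to make up for not knowing the attacker's type. We have also shown that randomizing once per episode reduces this number to one.

Three questions remain open. The first is whether private randomization of the query points lowers the complexity. The second is whether a clock can save the factor $\sqrt{\log H}$. The third is what a computationally limited attacker can do. Ours writes only $O(H\log K+\log(kd))$ bits to the state, but we do not construct its policy efficiently.

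## References

[1] T. Li, H. Li, Y. Pan, T. Xu, Z. Zheng, and Q. Zhu, "Meta Stackelberg game: Robust federated learning against adaptive and mixed poisoning attacks," arXiv:2410.17431, 2024.

[2] Y. Pan, T. Li, H. Li, T. Xu, Z. Zheng, and Q. Zhu, "A first order meta Stackelberg method for robust federated learning," arXiv:2306.13800, 2023.

[3] S. Sengupta and S. Kambhampati, "Multi-agent reinforcement learning in Bayesian Stackelberg Markov games for adaptive moving target defense," arXiv preprint, 2020.

[4] C. Finn and S. Levine, "Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm," *ICLR*, 2018.

[5] T. Li, H. Lei, and Q. Zhu, "Sampling attacks on meta reinforcement learning: A minimax formulation and complexity analysis," arXiv:2208.00081, 2022.

[6] C. Lu, T. Willi, A. Letcher, and J. Foerster, "Adversarial cheap talk," *ICML*, 2023.

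[7] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *JMLR*, 2021.

[8] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds," arXiv:2610.03165, 2026.

[9] R. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[10] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] L. N. Trefethen, "Is Gauss quadrature better than Clenshaw–Curtis?" *SIAM Review*, 2008.

[12] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *FOCS*, 1999.

[13] K. Kaminsky, E. Luks, and P. Nelson, "Strategy, nontransitive dominance and the exponential distribution," *Austral. J. Statist.*, 1984.

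[14] H. W. Kuhn, "Extensive games and the problem of information," *Contributions to the Theory of Games II*, 1953.

[15] H. Tverberg, "A generalization of Radon's theorem," *J. London Math. Soc.*, 1966.

[16] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

## Appendix: Theoretical Proofs

### A. Upper Bounds

Choose defenses $\pi^1,\dots,\pi^K$ such that $\inf_\phi J(\pi^\xi,\phi,\xi)$ is arbitrarily close to $\sup_\pi\inf_\phi J(\pi,\phi,\xi)$ for each $\xi$. Use the architecture
$$\pi_\theta(\cdot|s)=\sum_i\frac{\theta(i)^2}{\|\theta\|^2}\,\pi^i(\cdot|s),\qquad\theta\in\mathbb R^K\setminus\{0\}.\tag{A.1}$$

*Proof of the upper bound in Theorem 1.* Fix $(\phi,\xi)$ and $i\ge2$, and put $f(p)=J(\sqrt{1-p}\,e_1+\sqrt p\,e_i,\phi,\xi)$. One gradient gives $f'(p)$ for any $p\in(0,1)$. Conditioning on which defense is drawn in each round gives
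$$f(p)=\sum_{b\in\{0,1\}^H}J_b\,p^{|b|}(1-p)^{H-|b|},\qquad|J_b|\le1.$$
Write $f(\sin^2(\omega/2))=\sum_{n=0}^Hf_n\cos n\omega$. When $\operatorname{Im}\omega=v$, we have $|\sin(\omega/2)|^2+|\cos(\omega/2)|^2=\cosh v$. On that line the function is therefore bounded by $\cosh^Hv\le e^{Hv^2/2}$. Shifting the Fourier integral to $v=n/H$ gives $|f_n|\le2e^{-n^2/(2H)}$.

The function $\cos n\omega$ is the $n$-th Chebyshev polynomial evaluated at $1-2p$, so its derivative in $p$ has absolute value at most $2n^2$ on $[0,1]$. The terms with $n>2m$ thus contribute at most $4H^3e^{-2m^2/H}$ to $|f'|$.

The $m$-node Gauss–Legendre rule on $[0,1]$ has interior nodes and positive weights summing to one, and it is exact up to degree $2m-1$. Applied to $f'$, it computes
$$f(1)-f(0)=J(\pi^i,\phi,\xi)-J(\pi^1,\phi,\xi)$$
with error at most $8H^3e^{-2m^2/H}$, and with no error if $2m\ge H$. By the choice of $m$, the error is at most $\varepsilon/2$. Do this for every $i\ge2$ and deploy the defense with the best estimate. Its return is at least $J(\pi^\xi,\phi,\xi)-\varepsilon$. ∎

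*Proof of Proposition 1.* The return against type $\xi$ is a known polynomial $J_\xi$ in the mixture weights of (A.1). At a generic interior point of the simplex, the derivatives of $J_\xi$ and $J_{\xi'}$ along the simplex differ for every pair whose difference is nonconstant there. One gradient at such a point identifies $J_\xi$ up to a constant, and so identifies a best vertex. ∎

*Proof of Proposition 2.* Let $J_i=J(\pi^i,\phi,\xi)$. Let $\hat J_i$ be $K/N_b$ times the total return of the episodes that used $\pi^i$. This estimate is unbiased and has variance at most $K/N_b$, so $\mathbb E\max_i|\hat J_i-J_i|\le K/\sqrt{N_b}$.

The sampled gradient is $\hat J/K$ plus a multiple of the all-ones vector. The adapted weights are therefore $w_i\propto e^{\eta\hat J_i/K}$. They maximize $\langle w,\hat J\rangle$ plus $K/\eta$ times the entropy of $w$, so $\langle w,\hat J\rangle\ge\max_i\hat J_i-K\log K/\eta$. Replacing $\hat J$ by $J$ on both sides proves the claim. ∎

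### B. Hiding Memory in the Public State

From now on we work in the sleeper game. Let $T=H-1$, and let $\Delta$ be the probability simplex on $[K]$. For $G:[K]^T\to\mathbb R$ and $x\in\Delta^T$, define
$$\widehat G(x)=\sum_{a\in[K]^T}G(a)\prod_tx_t(a_t).$$
We identify $p\in\Delta$ with $(p,\dots,p)$. Call $\widehat G$ *flat* at $x$ if its derivative along the affine hull of $\Delta^T$ vanishes at $x$. If $G_1$ and $G_2$ depend on disjoint sets of positions, then $\widehat{G_1G_2}=\widehat G_1\widehat G_2$ on this hull.

Given a type $\xi$ and a nonempty word $w$ of length at most $T$, let $w^-$ be $w$ without its last letter. Define
$$D(w)=G(w\,\xi\cdots\xi)-G(w^-\xi\cdots\xi),\qquad \operatorname{var}G=\max_a\sum_{t=1}^T|D(a_1\cdots a_t)|.$$

**Lemma 1.** *Fix an architecture and parameters $\theta_1,\dots,\theta_{k+1}$. There are points $p_1,\dots,p_{k+1}\in\Delta$ with the following property. For every $\xi$ and every $G$ with $G(\xi\cdots\xi)=0$ and $\operatorname{var}G\le1$, type $\xi$ has a Markov policy $\phi$ such that, for all $j$,*

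1. *$J(\theta_j,\phi,\xi)=\widehat G(p_j)$;*
2. *$\nabla_\theta J(\theta_j,\phi,\xi)=0$ if $\widehat G$ is flat at $p_j$.*

*For architectures with a clock, the same holds with points $p_j\in\Delta^T$.*

*Proof.* Map each state $s\ge1$ to the vector that lists $\pi_{\theta_j}(\cdot|s)$ and $\nabla_\theta\pi_{\theta_j}(\cdot|s)$ for all $j$, and for all rounds if there is a clock. Tverberg's theorem [15] says that any $(N-1)(d'+1)+1$ points of $\mathbb R^{d'}$ can be split into $N$ parts whose convex hulls have a common point. Apply it with one part for each word $w$ of length at most $T$. We obtain distributions $\mu_w$ on the positive integers, with finite disjoint supports, under all of which the vector has the same mean.

Let $q_w(\theta)=\sum_s\mu_w(s)\pi_\theta(\cdot|s)$, evaluated in round $|w|+2$ if there is a clock. At each $\theta_j$, the value and the Jacobian of $q_w$ depend only on $|w|$. Without a clock they do not depend on $w$ at all. Let $x_t(\theta)=q_w(\theta)$ for one fixed word $w$ of length $t-1$, and set $p_j=x(\theta_j)$.

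In round one the attacker moves to a state drawn from $\mu_\varnothing$. At a state in the support of $\mu_w$ with $|w|<T$, it chooses the menu outcome for each $a$ as follows. It strikes with the sign of $D(wa)$ with probability
$$\frac{|D(wa)|}{1-\sum_{t\le|w|}|D(w_1\cdots w_t)|},$$
where $0/0=0$. Otherwise it moves to a state drawn from $\mu_{wa}$. At all other states it never strikes.

These numbers are probabilities because $\operatorname{var}G\le1$. The policy is legal because $D(w\xi)=0$, and it is Markov because the supports are disjoint. The probabilities of not striking telescope along each word, so
$$J(\theta,\phi,\xi)=\sum_{1\le|w|\le T}D(w)\prod_{t\le|w|}q_{w_1\cdots w_{t-1}}(\theta)(w_t).$$
Replacing each $q_{w_1\cdots w_{t-1}}$ by $x_t$ changes neither the value nor the gradient at any $\theta_j$. Since $\sum_tD(a_1\cdots a_t)=G(a)$, the new expression is $\widehat G(x(\theta))$. The chain rule finishes the proof. ∎

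Given a scheme, we apply Lemma 1 to $\theta_1$ and $\theta_{j+1}=U_j(0,\dots,0)$. We call $p_1,\dots,p_k$ the *probes* and $p_{k+1}$ the *deployed point*. If $\widehat G$ is flat at all probes, then by induction the scheme visits exactly these parameters, and its return is $\widehat G(p_{k+1})$.

### C. Merging Probes

A *coin* for type $\xi$ is a map $\chi:[K]\to[0,1]$ with $\chi(\xi)=1$. Tossing it on the letter $a$ gives heads with probability $\chi(a)$. Its bias under $p$ is $\langle\chi,p\rangle\ge p(\xi)$. The *plain coin* is the indicator of $\xi$. A set of probes is *$\xi$-mergeable* if some coin for $\xi$ has bias $1/2$ under all of them.

**Lemma 2.** *Let $k\ge1$ and $r=\lceil4k/(\delta K)\rceil$. For all but at most $\delta(K-1)$ types $\xi$, the probes can be covered by $2r$ $\xi$-mergeable sets and at most $2r$ singletons.*

*Proof.* We first show that a set $\Gamma$ of probes is mergeable for all but at most $|\Gamma|$ types. Among the vectors $v_a=(p(a))_{p\in\Gamma}$, $a\in[K]$, choose a basis $\{v_b:b\in\mathcal B\}$ of their span with maximal volume. For $\xi\notin\mathcal B$, Cramer's rule gives $v_\xi=\sum_{b\in\mathcal B}\lambda_bv_b$ with $|\lambda_b|\le1$. Set $\chi(\xi)=1$, set $\chi(b)=(1-\lambda_b)/2$ on $\mathcal B$, and set $\chi=1/2$ elsewhere. This coin has bias $1/2$ throughout $\Gamma$.

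Let $R$ contain each probe independently with probability $1/r$. The probabilities that $R$ is not $\xi$-mergeable sum over $\xi$ to at most $k/r$. Hence at most $2k/r\le\delta(K-1)$ of them exceed $1/2$. Fix any other type.

Talagrand's inequality [16, Theorem 3.1.1, with $q=2$] states the following. Let $\mathcal E$ be an event in a finite product probability space. Let $u(x)$ be the minimum, over $y,y'\in\mathcal E$, of the number of coordinates with $x_i\notin\{y_i,y'_i\}$. Then $\mathbb E\,2^u\le\mathbb P(\mathcal E)^{-2}$.

Take $\mathcal E$ to be the family of $\xi$-mergeable sets. Jensen's inequality gives $\mathbb Eu\le2$, and $R$ is covered by two mergeable sets and at most $u(R)$ singletons. Now color the probes independently and uniformly with $r$ colors. Each color class is distributed as $R$, so some coloring needs at most $2r$ singletons in total. ∎

An *entry* is either a nonempty mergeable set with its coin or a single point of $\Delta$ with the plain coin. Its *score* is the common bias of that coin under its points.

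Assume the hypotheses of Theorem 2. We may assume $k\ge1$, since $V_0\le V_{\rm BSE}$. Call $\xi$ *good* if the cover in Lemma 2 exists and $p_{k+1}(\xi)\le3/4$. There are at least $(1-\delta)(K-1)$ good types.

For a good type, list each nonempty member of the cover twice, and list the deployed point twice. This uses at most $8r+2\le0.32M+10\le M/2$ entries. Complete the list to $M$ entries with *dummy* singletons of scores $3/4$ and $1$, using at least $n_1=\lceil\sqrt M\rceil$ of each kind.

### D. Exact Separation from Inexact Tests

Suppose that the list is divided into *low* entries $1,\dots,I$ and *high* entries $1,\dots,I'$. Fix disjoint blocks of positions, numbered $1,\dots,M-1$.

For each pair $(i,j)$, let $Z_{ij}\in[0,1]$ be a function of the letters in block $n=i+j-1$. Suppose that $\widehat Z_{ij}$ equals a constant $e_0$ on low entry $i$ and a constant $1-e_1$ on high entry $j$. These constants may depend on the pair, and satisfy $e_0+e_1\le\rho_n<1$. Put
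$$\alpha_{ij}=\frac{Z_{ij}-e_0}{1-e_0-e_1},\qquad\rho'_n=\frac{\rho_n}{1-\rho_n},\qquad W=\prod_n(1+2\rho'_n).$$
Then $-\rho'_n\le\alpha_{ij}\le1+\rho'_n$. Moreover, $\widehat\alpha_{ij}$ is $0$ on low entry $i$ and $1$ on high entry $j$.

Consider lattice paths that start at $(1,1)$. The step $(i,j)\to(i+1,j)$ has weight $\alpha_{ij}$, and the step $(i,j)\to(i,j+1)$ has weight $1-\alpha_{ij}$. A path stops when $i=I+1$ or $j=I'+1$. Its weight is the product of its step weights. The *race function* $F$ is the total weight of the paths that stop at $i=I+1$.

**Lemma 3.** *The function $\widehat F$ equals $0$ on low entries and $1$ on high entries. It is flat at all points of entries that are listed twice. Moreover, $\|1-F\|_\infty\le W$, and for all $i_0\le I$ and $j_0\le I'$ we have, pointwise,*
$$|F|\le W\sum_j|\alpha_{i_0j}|,\qquad|1-F|\le W\sum_i|1-\alpha_{ij_0}|.\tag{A.2}$$

*Proof.* The two weights leaving each vertex sum to one. Hence $1-F$ is the total weight of the paths that stop at $j=I'+1$.

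The steps of a path use different blocks, so the expectation of its weight factors. A path counted in $F$ contains a factor $\alpha_{ij}$ for every $i$. At a point of a low entry, one of the expected factors vanishes. If the entry is listed twice, two of them vanish, and so does the derivative of the product. The same argument applies to $1-F$ at high entries.

The absolute weights leaving a vertex at step $n$ sum to at most $1+2\rho'_n$. The total absolute weight of all paths is therefore at most $W$. Likewise, the paths through a given edge have total absolute weight at most $W$ times the absolute weight of that edge. Every path counted in $F$ passes from $i=i_0$ to $i=i_0+1$. Every path counted in $1-F$ passes from $j=j_0$ to $j=j_0+1$. This gives (A.2). ∎

We next choose where to divide the list. Put $h=1/(100M)$. Let $\mathcal T$ be the set of $\tau\in(3/4,7/8)$ such that, for every $z>0$, the interval $(\tau-z,\tau+z)$ contains at most $z/h$ scores, counted with multiplicity.

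The complement of $\mathcal T$ in $(3/4,7/8)$ is open, and each of its compact subsets is covered by finitely many violating intervals. Choosing greedily from longest to shortest gives disjoint intervals whose triples still cover. Their radii sum to at most $hM$. The complement thus has measure at most $6hM$, and $|\mathcal T|\ge1/16$.

For $\tau\in\mathcal T$, call an entry low or high according as its score is below or above $\tau$. Order each class by increasing distance from $\tau$. The definition of $\mathcal T$ gives
$$\text{score of low entry }i\le\tau-ih,\qquad\text{score of high entry }j\ge\tau+jh.\tag{A.3}$$
All high entries are singletons.

**Lemma 4.** *For each good type there is a function $F$ of the first $\lfloor T/2\rfloor$ letters with the following properties.*

1. *$\widehat F$ is flat at every point of a non-dummy entry. Its value there is $0$ if the score is at most $3/4$, and $1$ if the score is at least $7/8$.*
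2. *$\|1-F\|_\infty\le e^{C_0M^2/H}$.*
3. *If $M\le c_0\sqrt{H\log H}$, then $\|1-F\|_\infty\le1+o(1)$.*

*Proof.* Let $\nu=M^2/H\ge1$, and give block $n$ the length
$$L_n=\Big\lceil\frac{H\sqrt\nu}{8(n+\nu)^{3/2}}\Big\rceil.$$
The total length is at most $H/4+M\le\lfloor T/2\rfloor$.

*The tests.* Fix $\tau\in\mathcal T$ and a pair $(i,j)$, with $n=i+j-1$. Put $y=\tau-ih$ and $z=\tau+jh$, both of which lie in $(0,1)$. Toss the coin of low entry $i$ independently on each letter of block $n$, and let $X$ be the number of heads. Let $\Lambda(X)$ be the likelihood ratio of $\mathrm{Bin}(L_n,z)$ to $\mathrm{Bin}(L_n,y)$. It is an increasing exponential function of $X$. Let $Z_{ij}$ be the probability, given the letters, that $\Lambda(X)\ge1$.

The inequality $\sqrt{yz}+\sqrt{(1-y)(1-z)}\le\sqrt{1-(z-y)^2}$ gives
$$\mathbb E_{\mathrm{Bin}(L_n,y)}\Lambda^{1/2}=\mathbb E_{\mathrm{Bin}(L_n,z)}\Lambda^{-1/2}\le\rho_n:=e^{-L_nn^2h^2/2}.\tag{A.4}$$
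Since $\min(u,v)\le\sqrt{uv}$, the errors of the test at biases $y$ and $z$ sum to at most $\rho_n$. By (A.3), the coin has one common bias, at most $y$, throughout low entry $i$. It has bias at least $z$ under high entry $j$. Hence $e_0+e_1\le\rho_n$, and Lemma 3 gives a race function $F_\tau$.

*The weight.* Let $\psi(x)=x^2/(1+x)^{3/2}$, an increasing function. The choice of $L_n$ gives $L_nn^2h^2/4\ge c_1\psi(n/\nu)$ for an absolute $c_1>0$. Since $1+2\rho'_n=\coth(L_nn^2h^2/4)$,
$$\log W\le\sum_{n\ge1}\log\coth\big(c_1\psi(n/\nu)\big)\le\nu\int_0^\infty\log\coth\big(c_1\psi(x)\big)\,dx=:C_0\nu.$$
The integral is finite: the integrand has a logarithmic singularity at zero and is $e^{-\Omega(\sqrt x)}$ at infinity.

*Averaging.* Let $\bar F_\tau$ be the average of $F_\tau$ over all permutations of the first $\lfloor T/2\rfloor$ letters. Let $F$ be the average of $\bar F_\tau$ over $\tau$ uniform in $\mathcal T$. Permutations fix the points $(p,\dots,p)$, so properties 1 and 2 follow from Lemma 3.

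For property 3, choose $c_0\le1$ with $C_0c_0^2\le1/8$. Then $W\le H^{1/8}$ and $\nu\le\log H$. Since $n_1\ge H^{1/4}$, we have $\rho_n\le\exp(-H^{1/10})$ for all $n\ge n_1$ when $H$ is large.

Fix a word $a$, and let $\bar a$ be the fraction of its first $\lfloor T/2\rfloor$ letters that equal $\xi$. After a random permutation, each block is a sample without replacement from these letters. By [17, Theorem 4], a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. We apply this to $\Lambda^{\pm1/2}$ in two cases.

- Suppose $\bar a\ge\tau+n_1h$. The number of heads is at least the number of letters $\xi$ in the block. Markov's inequality and (A.4) show that the permutation average of $1-Z_{in_1}$ is at most $\rho_{i+n_1-1}$. The average of $|1-\alpha_{in_1}|$ is therefore at most $2\rho'_{i+n_1-1}$. By (A.2), $|1-\bar F_\tau(a)|=o(1)$.
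- Suppose $\bar a\le\tau-n_1h$. Because of the dummies, low entry $n_1$ has score at least $3/4$, so its coin is plain. The same argument bounds the average of $Z_{n_1j}$ by $\rho_{n_1+j-1}$, and that of $|\alpha_{n_1j}|$ by $2\rho'_{n_1+j-1}$. By (A.2), $|\bar F_\tau(a)|=o(1)$.

The remaining thresholds form a fraction at most $32n_1h\le H^{-1/4}$ of $\mathcal T$. For them we use $|1-\bar F_\tau(a)|\le W$. Thus $|1-F(a)|\le1+o(1)+H^{-1/8}$. ∎

### E. Proofs of the Lower Bounds

The attacker can strike only when the defender plays a wrong action. The next lemma lets it wait for one without creating a gradient.

**Lemma 5.** *Take entries with coins $\chi_b$ and scores $y_b\le y$. Assign them consecutive disjoint blocks $E_b$ of length $L$, where $2y^L<1$. Define*
$$B=\prod_bB_b,\qquad B_b(a)=\frac{\prod_{t\in E_b}\chi_b(a_t)-y_b^L}{1-y_b^L}.$$
*Then $B(\xi\cdots\xi)=1$ and $\operatorname{var}B\le\kappa:=1/(1-2y^L)$. Moreover, $\widehat B$ is zero and flat at all points of entries that are listed twice.*

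*Proof.* We have $B_b(\xi\cdots\xi)=1$, and $\widehat B_b$ vanishes on entry $b$. This gives every claim except the bound on the variation.

Start from $\xi\cdots\xi$ and substitute the letters of $a$ in order. During block $b$, the factor $B_b$ decreases from $1$ to $B_b(a)$, and all later factors equal $1$. This block contributes $(1-B_b(a))\prod_{b'<b}|B_{b'}(a)|$ to the variation. Since $-y^L/(1-y^L)\le B_b\le1$, we have $1-B_b\le\kappa(1-|B_b|)$. The resulting upper bounds telescope to at most $\kappa$. ∎

*Proof of Theorem 2.* Fix a good type and take $F$ from Lemma 4. Apply Lemma 5, on the remaining positions, to all entries of score below $7/8$. Use $y=7/8$ and $L=\lfloor H/(4M)\rfloor\ge50$. Then $\kappa\le2$, and $\kappa=1+o(1)$ if $M\le c_0\sqrt{H\log H}$. Define
$$G=-\frac{(1-F)(1-B)}{\kappa\|1-F\|_\infty}.$$
The denominator is positive because $\widehat F(p_{k+1})=0$.

The function $G$ vanishes whenever all letters after position $\lfloor T/2\rfloor$ equal $\xi$. Only those later positions contribute to its variation, so $\operatorname{var}G\le1$.

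At a probe whose entry has score below $7/8$, both $\widehat F$ and $\widehat B$ are flat. At any other probe, $1-\widehat F$ is zero and flat. Hence $\widehat G$ is flat at all probes. At the deployed point, $\widehat F=\widehat B=0$. By Lemmas 1 and 4, this type holds the defender to
$$-\frac1{\kappa\|1-F\|_\infty}\le-\ell.$$
Every other type holds it to $0$ by never striking. At least $(1-\delta)(K-1)$ types are good, which proves the bound. ∎

*Proof of the lower bound in Theorem 1.* With $\delta=1/2$, Theorem 2 gives $V_{\rm CI}-V_k\ge\ell/4$ whenever $k\le KM/200$. If $\varepsilon\ge1/H$, take $M=\lfloor c_0\sqrt{H\log H}\rfloor$. Then $\ell/4=1/4-o(1)>\varepsilon$. If $\varepsilon<1/H$, take
$$M=\Big\lfloor\min\Big\{\frac H{200},\sqrt{\frac H{C_0}\log\frac1{9\varepsilon}}\Big\}\Big\rfloor.$$
Then $\ell/4=e^{-C_0M^2/H}/8>\varepsilon$. For large $H$, both choices satisfy $\sqrt H\le M\le H/200$ and have order $\min\{H,\sqrt{H\log(H/\varepsilon)}\}$. ∎

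*Proof of Theorem 3.* Apply Lemma 1 to the single parameter $\theta$, obtaining a point $p$. At least $K-1$ types have $p(\xi)\le1/2$. For each of them, apply Lemma 5 to two copies of $\{p\}$ with $y=1/2$, and take $G=(B-1)/\kappa$. The resulting attack has zero gradient at $\theta$ and return $-1/\kappa=-1+2^{1-L}$. Exact gradient ascent never moves.

A sampled step moves the parameter by at most $\eta\sigma/\sqrt{N_b}$ in expectation. It therefore gains at most $\eta G_0\sigma/\sqrt{N_b}$. The remaining type, if there is one, never strikes. Averaging over the types gives both bounds. ∎

### F. Proof of Theorem 4

*Entries.* The probes now lie in $\Delta^T$. An entry carries a coin $\chi_t$ for each position $t$, whose bias $y_t$ is the same under all its points. Its score is the average of the $y_t$. Singletons carry plain coins. A set is now called mergeable if it can be given coins with score at most $3/4$.

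For a set $\Gamma$, apply the maximal-volume construction of Lemma 2 at each position. Where $\xi$ belongs to the basis, take $\chi_t\equiv1$. The score is at most $3/4$ unless this happens at more than half of the positions, which is the case for at most $2|\Gamma|$ types. Lemma 2 therefore holds with $r$ doubled. Again at least $(1-\delta)(K-1)$ types have such a cover and give the deployed point a score of at most $3/4$. Fix one of them.

Let $M=\lfloor\lambda\sqrt H\rfloor$ for a small constant $\lambda\in(0,1)$. List the members of the cover and the deployed point twice each. Complete the list to $M$ entries with at least one copy of the point mass on $\xi\cdots\xi$. This is possible for large $H$ if $k\le\delta\lambda K\sqrt H/100$. Choose any $\tau\in\mathcal T$, so that (A.3) holds.

*Blocks.* For a pair $(i,j)$ with $n=i+j-1$, let $y_t$ and $z_t$ be the biases of the $t$-th coin of low entry $i$ under that entry and under high entry $j$. Put $d_t=\max\{z_t-y_t,0\}$. By (A.3), $\sum_td_t\ge Tnh$.

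Assign each position independently to block $n$ with probability $w_n=n^{-3/2}/3$, and leave it unused with the remaining probability. By Chernoff's bounds, each of the inequalities
$$|\text{block }n|\le2w_nT,\qquad\sum_{t\in\text{block }n}d_t\ge w_nTnh/2$$
fails with probability $\exp(-\Omega(H^{1/4}))$. Some assignment therefore satisfies them for all pairs. The Cauchy–Schwarz inequality then gives
$$\sum_{t\in\text{block }n}d_t^2\ge w_nTn^2h^2/8\ge2c_2\sqrt n/\lambda^2$$
for an absolute $c_2>0$.

Toss the coins of low entry $i$ at the positions of block $n$ where $d_t>0$. Accept if the outcome is at least as likely under the biases $z_t$ as under the biases $y_t$. Let $Z_{ij}$ be the acceptance probability given the letters. As in the proof of Lemma 4, the two errors sum to at most $\rho_n=\exp(-c_2\sqrt n/\lambda^2)$. Let $F$ be the resulting race function.

*Variation.* Call a function *increasing* if replacing a letter by $\xi$ never decreases it. An increasing function with values in $[0,1]$ has variation at most $1$. Each $Z_{ij}$ is increasing, because $z_t>y_t$ at the positions used and $\chi_t(\xi)=1$. Write
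$$\alpha_{ij}=(1+2\rho'_n)\,\alpha'_{ij}-2\rho'_n\cdot\tfrac12,\qquad\alpha'_{ij}=\frac{\alpha_{ij}+\rho'_n}{1+2\rho'_n}\in[0,1].$$
The race function is affine in the weights belonging to any one block. Expanding block by block expresses $F$ as a linear combination of race functions whose weights $\alpha$ are increasing and lie in $[0,1]$. The absolute values of the coefficients sum to $W'=\prod_n(1+4\rho'_n)$.

Each of these race functions is increasing and lies in $[0,1]$. To see this, read the weights as transition probabilities, and let $f(i,j)$ be the probability of stopping at $i=I+1$ when starting from $(i,j)$. Then
$$f(i,j)=\alpha_{ij}f(i+1,j)+(1-\alpha_{ij})f(i,j+1).$$
Backward induction on $i+j$ gives $f(i,j+1)\le f(i,j)\le f(i+1,j)$. A second backward induction shows that $f(1,1)$ is nondecreasing in every $\alpha_{ij}$. Since $\operatorname{var}$ is a seminorm, $\operatorname{var}F\le W'$.

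By Lemma 3, $F(\xi\cdots\xi)=1$, and $\widehat F$ is flat at all probes and zero at the deployed point. Lemma 1, applied to $G=(F-1)/W'$, gives
$$V_k\le-(1-\delta)(1-1/K)/W'.$$
Finally, $W'\to1$ as $\lambda\to0$, uniformly in $H$. Running the argument with $\delta/2$ in place of $\delta$, and with $\lambda$ small enough, proves the theorem. ∎
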